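# Short proofs of the stability estimates for linearized near-field phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maretzke and Hohage showed that a support constraint makes linearized X-ray phase contrast imaging well-posed. Their stability constant decays exponentially with the Fresnel number for general objects and algebraically for homogeneous ones. We give short, self-contained proofs of both estimates. The first follows from Cauchy's integral formula, which replaces the theory of prolate spheroidal wave functions. The second follows from a single integration by parts, with explicit constants that do not depend on the dimension. Matching upper bounds show that both results are sharp. They also correct a lower-order coefficient in the published exponential estimate and confirm a conjectured algebraic rate.

## 1. Introduction

Soft tissue and other light materials barely absorb hard X-rays, but they do shift the phase of the transmitted wave. Propagation-based phase contrast imaging lets diffraction convert these shifts into intensity variations on a detector behind the sample [13]. For weakly scattering samples, the recorded hologram depends approximately linearly on the unknown image. Stability of the reconstruction then amounts to a lower bound on the contrast generated by an image of unit norm.

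Uniqueness for compactly supported images was proven in [9]. Maretzke and Hohage [11] went on to establish two Lipschitz stability estimates, which were later extended to finite detectors in [10]. To our knowledge, the proofs in [11] have not been simplified since.

For general images, [11] reduces the problem to the largest eigenvalue $\lambda_0$ of the time- and band-limiting operator and quotes its asymptotics. Those rest on a commuting differential operator [15] and on the asymptotic analysis of its eigenfunctions by Fuchs [5] and Slepian [14]. More direct arguments [1, 8] treat many eigenvalues at once, but do not give the exact asymptotics of $1-\lambda_0$. For homogeneous images, [11] estimates the neighborhoods of the zeros of the contrast transfer function (CTF) by weighted Green identities, with separate arguments for the central ball and for the surrounding shells.

We obtain each estimate from one explicit multiplier. In the first case, it is an analytic function on a slit plane, which recovers a band-limited function on an interval from its values outside. In the second, it is a radial vector field whose divergence is positive wherever the CTF is small.

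Several ideas are borrowed. The passage to band-limited functions via the squared propagator and the splitting by the size of the CTF come from [11]. The weight $\exp(-c\sqrt{1-z^2})$, with Bessel functions at the endpoints, is familiar from the Riemann–Hilbert analysis of the sine kernel [2, 3]. Comparing the norms of an analytic function on two sets by integrating a pointwise bound follows Szegő [17]. The vector field argument is a variant of the usual proof of Heisenberg's inequality, with a radial multiplier in the manner of Morawetz [12]. Related inequalities for thin sets appear in [4, 16].

The results are stated in §2. They are proven in §3 for general images and, independently, in §4 for homogeneous ones. Each of these sections ends with a subsection on optimality, which the stability proofs do not use. We conclude in §5.

## 2. Imaging problems and main results

### 2.1. Physical model and inverse problems

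Let $\mathcal F$ be the unitary Fourier transform on $L^2(\mathbb R^m)$ and $\mathfrak f>0$ the Fresnel number. The Fresnel propagator and the linearized contrast of an image $h$ are
$$
\mathcal Dh:=\mathcal F^{-1}\big(e^{-i|\xi|^2/(2\mathfrak f)}\mathcal Fh\big),\qquad Th:=2\operatorname{Re}\mathcal Dh .
$$
We write $L^2_\Omega$ for the square-integrable functions that vanish outside $\Omega\subset\mathbb R^m$.

**Inverse Problem 1 (General objects).** *Determine a complex-valued $h\in L^2_\Omega$ from a noisy measurement of $Th$.*

If absorption and phase shift are proportional, then $h=-ie^{-i\alpha}\varphi$ with $\varphi$ real-valued and $\alpha\in[0,\pi)$ known. Up to sign, the contrast becomes
$$
S_\alpha\varphi:=2\mathcal F^{-1}(s_\alpha\,\mathcal F\varphi),\qquad s_\alpha(\xi):=\sin\Big(\frac{|\xi|^2}{2\mathfrak f}+\alpha\Big).
$$

**Inverse Problem 2 (Homogeneous objects).** *Determine a real-valued $\varphi\in L^2_\Omega$ from a noisy measurement of $S_\alpha\varphi$.*

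The stability constants $C_{\rm IP1}$ and $C_{\rm IP2}$ are the infima of $\|Th\|$ and $\|S_\alpha\varphi\|$ over the admissible images of unit $L^2$-norm.

### 2.2. Stability estimates

**Theorem 1 (Stability of Inverse Problem 1).** *Let $\Omega=[-\frac12,\frac12]\times\mathbb R^{m-1}$. Then $C_{\rm IP1}>0$ for every $\mathfrak f>0$, and as $\mathfrak f\to\infty$,*
$$
C_{\rm IP1}\ge(2\pi\mathfrak f)^{1/4}\Big(1-\frac{7}{4\mathfrak f}+O(\mathfrak f^{-2})\Big)e^{-\mathfrak f/8}.\tag{2.1}
$$

The statement in [11, §2.4] has $3/8$ in place of $7/4$. With that coefficient it is false for large $\mathfrak f$, because (2.1) holds with equality (Proposition 6). The discrepancy lies in the eigenvalue expansion quoted in [11], and it does not affect the leading term.

**Theorem 2 (Stability of Inverse Problem 2).** *Let $\Omega=\{|x|\le\frac12\}\subset\mathbb R^m$, $\alpha\in[0,\pi)$ and $\mathfrak f>0$. Then*
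$$
C_{\rm IP2}\ge\sin\varepsilon,\qquad 
\varepsilon:=\min\Big\{\frac\pi8,\ \max\Big\{\frac1{16\mathfrak f},\ \min\Big\{\alpha,\sqrt{\frac{\pi-\alpha}{32\mathfrak f}}\Big\}\Big\}\Big\}.\tag{2.2}
$$
*In particular, for $0\le\alpha\le\pi/2$,*
$$
C_{\rm IP2}\ge\max\Big\{\min\big\{\tfrac13,\tfrac1{17}\mathfrak f^{-1}\big\},\ \min\big\{\tfrac15\alpha,\tfrac15\mathfrak f^{-1/2}\big\}\Big\}.\tag{2.3}
$$

Inequality (2.3) is the second estimate of [11, §2.4], with absolute constants in place of dimension-dependent ones. The condition $\alpha\le\pi/2$ is also assumed in the proof given there. By Proposition 7, no bound of the form (2.3) holds uniformly as $\alpha\to\pi$, whereas (2.2) has the correct order on the whole range.

## 3. Stability analysis of Inverse Problem 1

### 3.1. Reduction to band-limited functions

Put $c:=\mathfrak f/8$, and let $PW_c$ be the space of Fourier transforms of functions in $L^2(-c,c)$. Define
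$$
\Lambda:=\sup_{0\ne G\in PW_c}\ \frac{\int_{|x|<1}|G|^2}{\int_{|x|>1}|G|^2}\in(0,\infty].
$$

**Lemma 3.** $C_{\rm IP1}^2=2-2(1+1/\Lambda)^{-1/2}$.

*Proof.* Consider the symmetric complex-bilinear form $B(g,h):=\int\mathcal Dg\,\mathcal Dh=\int g\,\mathcal D^2h$ on $L^2_\Omega$. Expanding the square gives
$$
\|Th\|^2=2\|h\|^2+2\operatorname{Re}B(h,h).
$$
By polarization, $\sup_{\|h\|=1}|B(h,h)|$ equals the norm of $B$, which is $\sigma:=\sup_{\|h\|=1}\|(\mathcal D^2h)|_\Omega\|$. A constant phase factor in $h$ makes $B(h,h)\le0$. Hence $C_{\rm IP1}^2=2-2\sigma$.

Propagation in $x_2,\dots,x_m$ is unitary and commutes with restriction to $\Omega$, so $\sigma$ may be computed for $m=1$. Then $\mathcal D^2$ is convolution with a multiple of $e^{i\mathfrak fx^2/4}$, and $|\mathcal D^2h(x/2)|$ is a constant multiple of $|G(x)|$, where
$$
G(x)=\int_{-1/2}^{1/2}e^{-i\mathfrak fxy/4}\,e^{i\mathfrak fy^2/4}h(y)\,dy .
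$$
These functions $G$ are exactly the elements of $PW_c$. Since $\|\mathcal D^2h\|=\|h\|$, we get $\sigma^2=(1+1/\Lambda)^{-1}$. ∎

### 3.2. Well-posedness by Cauchy's formula

We use the following textbook facts on Bessel functions [18, Chapters III and VII]. All roots are principal. For $\operatorname{Re}\zeta\ge0$, $\zeta\ne0$,
$$
k(\zeta):=\sqrt{\frac{2\zeta}\pi}\,K_0(\zeta)=\frac{e^{-\zeta}}{\sqrt\pi}\int_0^\infty \frac{e^{-t}}{\sqrt t}\Big(1+\frac t{2\zeta}\Big)^{-1/2}dt,
\qquad\text{so}\quad|k(\zeta)|\le e^{-\operatorname{Re}\zeta}.\tag{3.1}
$$
As $\zeta\to\infty$ in this half-plane,
$$
K_\nu(\zeta)=\sqrt{\frac\pi{2\zeta}}\,e^{-\zeta}\Big(1+\frac{4\nu^2-1}{8\zeta}+O(|\zeta|^{-2})\Big),\qquad\nu=0,1.\tag{3.2}
$$
Moreover, $K_0'=-K_1$ and $(\zeta K_1)'=-\zeta K_0$. As $\zeta\to0$, we have $K_0\sim-\log\zeta$ and $\zeta K_1\to1$. For $y>0$, we have $\operatorname{Im}K_0(-iy)=\frac\pi2J_0(y)$ and $|J_0(y)|\le1$.

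On the plane slit along $(-\infty,-1]\cup[1,\infty)$, define
$$
s:=\sqrt{1-z^2},\qquad \Phi(z):=\sqrt{1+1/s}\;k(cs)=\sqrt{2c/\pi}\,\sqrt{1+s}\;K_0(cs).
$$
The function $\Phi$ is analytic, even, and positive on $(-1,1)$, with logarithmic singularities at $\pm1$. Since $\operatorname{Re}s\ge|\operatorname{Im}z|$, it is $O(e^{-c|\operatorname{Im}z|})$ for large $|z|$. It therefore cancels the growth of functions in $PW_c$.

The jump of $\Phi$ across the slits is $2i\rho$, where $\rho(x):=\operatorname{Im}\Phi(x+i0)$ is odd. For $x>1$ we write $w:=\sqrt{x^2-1}$. Then $s=-iw$ on the upper side of the slit, so
$$
\rho(x)=\sqrt{2c/\pi}\;\operatorname{Im}\big(\sqrt{1-iw}\;K_0(-icw)\big).\tag{3.3}
$$
From $|\sqrt{1-iw}-1|\le\sqrt w$ and (3.1) we get $|\rho(x)-\sqrt{\pi c/2}\,J_0(cw)|\le1$. Thus $\|\rho\|_\infty\le1+\sqrt{\pi c/2}$. For $0\le z<1$ we may now set
$$
\kappa_z(x):=\frac{x\rho(x)}{x^2-z^2},\qquad N(z):=\int_1^\infty\kappa_z(x)^2\,dx\le\frac{\|\rho\|_\infty^2}{1-z}.
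$$

**Lemma 4.** *For every $c>0$,*
$$
\Lambda\le M:=\frac4{\pi^2}\int_0^1\frac{N(z)}{\Phi(z)^2}\,dz<\infty .
$$

*Proof.* Suppose first that $G$ is the Fourier transform of a function in $C_c^\infty(-c,c)$. Then $G\Phi=O(1/|z|)$ at infinity. Cauchy's formula on the slit plane gives
$$
G(z)\Phi(z)=\frac1\pi\int_{|x|>1}\frac{G(x)\rho(x)}{x-z}\,dx,\qquad0\le z<1.
$$
Both sides are $L^2$-continuous in $G$, so this holds on all of $PW_c$. For even $G$ it reads
$$
G(z)\Phi(z)=\frac2\pi\int_1^\infty G(x)\kappa_z(x)\,dx .\tag{3.4}
$$
For odd $G$, the kernel $\kappa_z$ is multiplied by $z/x\in[0,1)$. In both cases, the Cauchy–Schwarz inequality and integration over $z$ give $\int_0^1|G|^2\le M\int_1^\infty|G|^2$. Even and odd functions are orthogonal on symmetric sets, so $\Lambda\le M$.

The integrand of $M$ is bounded on $[0,\frac12]$. On $[\frac12,1)$, the substitution $t=cs$ satisfies $|dz|/(1-z)\le3|dt|/t$, whence
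$$
\int_{1/2}^1\frac{N(z)}{\Phi(z)^2}\,dz\le\frac{3\pi\|\rho\|_\infty^2}{2c}\int_0^{\sqrt3c/2}\frac{dt}{tK_0(t)^2}.\tag{3.5}
$$
This is finite because $K_0(t)\sim-\log t$ at zero. ∎

### 3.3. Asymptotics of the stability bound

It remains to evaluate the explicit integral $M$ for large $c$.

**Lemma 5.** *Uniformly for $0\le z\le\frac12$ and $c\ge1$,*
$$
N(z)=\frac\pi4\big(1+z^2+O(z^4+c^{-2})\big).
$$

*Proof.* Let $q(w):=(1+w^2)/(1+w^2-z^2)^2$. Insert $2\rho^2=|\Phi|^2-\operatorname{Re}\Phi^2$, taken at $x+i0$, and $dx=w\,dw/x$. This gives $2N=N_1-\operatorname{Re}N_2$, where
$$
N_1=\int_0^\infty|k(-icw)|^2q(w)\,dw,\qquad N_2=\int_0^\infty k(-icw)^2\,\frac{w+i}{\sqrt{1+w^2}}\,q(w)\,dw .
$$
By the differentiation rules, $k(\zeta)^2$ has the primitive $\pi^{-1}\zeta^2(K_0^2-K_1^2)$, and $|k(-iy)|^2$ has the primitive $\pi^{-1}y^2\big(|K_0(-iy)|^2+|K_1(-iy)|^2\big)$. Their limits at zero are $-1/\pi$ and $1/\pi$. With (3.2) at infinity, we obtain
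$$
\int_0^{e^{-i\pi/4}\infty}k(\zeta)^2\,d\zeta=\frac1\pi,\qquad\int_0^\infty\big(1-|k(-iy)|^2\big)\,dy=\frac1\pi .\tag{3.6}
$$

For $N_1$, note that $1-|k(-icw)|^2=O((cw)^{-2})$ and $q(w)-q(0)=O(\min\{w^2,1\})$. The product of these has integral $O(c^{-2})$, so (3.6) gives
$$
N_1=\int_0^\infty q\,dw-\frac{q(0)}{\pi c}+O(c^{-2}).
$$

The integrand of $N_2$ is analytic and $O((1+|w|)^{-2})$ in the sector $0\le\arg w\le\pi/4$. We may thus integrate along $\arg w=\pi/4$. There $|k(-icw)|^2\le e^{-c|w|}$, and the remaining factor is $iq(0)+O(|w|)$. Substituting $\zeta=-icw$ and using (3.6) gives
$$
N_2=-\frac{q(0)}{\pi c}+O(c^{-2}).
$$
The terms of order $1/c$ cancel in $N_1-\operatorname{Re}N_2$. Finally, expanding $q$ in powers of $z^2$ gives $\int_0^\infty q\,dw=\frac\pi2(1+z^2+O(z^4))$. ∎

*Proof of Theorem 1.* Lemmas 3 and 4 show that $C_{\rm IP1}>0$. Now let $c\to\infty$. For $0\le z\le\frac12$, (3.2) gives
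$$
\Phi(z)^{-2}=\frac s{1+s}\,e^{2cs}\Big(1+\frac1{4cs}+O(c^{-2})\Big).
$$
Here $\frac{2s}{1+s}=1-\frac{z^2}4+O(z^4)$ and $2s=2-z^2-\frac{z^4}4+O(z^6)$, with $2s\le2-z^2$. Together with Lemma 5, this yields
$$
\frac4{\pi^2}\frac{N(z)}{\Phi(z)^2}=\frac{e^{2c-cz^2}}{2\pi}\Big(1+\frac1{4c}+\frac{3z^2}4-\frac{cz^4}4+O\big(c^{-2}(1+cz^2)^4\big)\Big).
$$
Under the weight $e^{-cz^2}$, the means of $z^2$ and $z^4$ are $1/(2c)$ and $3/(4c^2)$. The range $z\ge\frac12$ contributes only $O(e^{\sqrt3c})$ to $M$, by (3.5). Since $\frac14+\frac38-\frac3{16}=\frac7{16}$, we arrive at
$$
M=\frac{e^{2c}}{4\sqrt{\pi c}}\Big(1+\frac7{16c}+O(c^{-2})\Big).\tag{3.7}
$$
Lemmas 3 and 4 give $C_{\rm IP1}^2\ge M^{-1}+O(M^{-2})$. With $c=\mathfrak f/8$, this is (2.1). ∎

### 3.4. Optimality

**Proposition 6.** *Estimate (2.1) holds with equality.*

*Proof.* By Lemma 3, it suffices to bound $\Lambda$ from below by an expression of the form (3.7). We use a superposition of Kaiser–Bessel functions [7],
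$$
G_*(x):=\sqrt{c/2}\int_0^{c/2}J_0\big((c-t)\sqrt{x^2-1}\big)\frac{e^{-t}}{\sqrt t}\,dt .
$$
It is even, entire, of exponential type at most $c$, and real on $\mathbb R$. We claim that it is close to $\kappa_0$ on $(1,\infty)$.

Put $E(y):=e^{-iy}K_0(-iy)$. Formula (3.1), differentiated under the integral, shows that $|E(y)|+y|E'(y)|=O(y^{-1/2})$ for all $y>0$. By (3.3) and the identity
$$
\frac{\sqrt{1-iw}}{x}=\frac1{\sqrt{1+iw}}=\frac1{\sqrt\pi}\int_0^\infty e^{-(1+iw)t}\frac{dt}{\sqrt t},
$$
we have
$$
G_*(x)-\kappa_0(x)=\frac{\sqrt{2c}}\pi\operatorname{Im}\Big(e^{icw}\int_0^\infty e^{-(1+iw)t}b(t)\,dt\Big),\qquad
b(t):=\frac{\mathbf 1_{t<c/2}\,E((c-t)w)-E(cw)}{\sqrt t}.
$$
The bounds on $E$ give $b(0+)=0$ and $b'(t)=O(c^{-3/2}(wt)^{-1/2})$ for $t\ne c/2$. The jump of $b$ at $c/2$ is $O(c^{-1}w^{-1/2})$. As $|1+iw|=x$, one integration by parts yields
$$
G_*(x)-\kappa_0(x)=O\big(c^{-1}x^{-1}w^{-1/2}\big).
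$$

From here on, norms and inner products are those of $L^2(1,\infty)$. We have shown that $\|G_*-\kappa_0\|=O(1/c)$. In particular, $G_*\in PW_c$ by the Paley–Wiener theorem. For $z\le\frac12$ we also have $\|\kappa_z-\kappa_0\|\le\frac43z^2\|\kappa_0\|=O(z^2)$. Projecting $\kappa_z$ onto the line spanned by $G_*$ therefore gives
$$
\frac{\langle G_*,\kappa_z\rangle^2}{\|G_*\|^2}\ge\|\kappa_z\|^2-\|\kappa_z-G_*\|^2=N(z)-O(z^4+c^{-2}).
$$
By (3.4),
$$
\Lambda\ge\frac4{\pi^2}\int_0^{1/2}\frac{N(z)-O(z^4+c^{-2})}{\Phi(z)^2}\,dz .
$$
An error of this size is already allowed in Lemma 5, so the right-hand side has the expansion (3.7). ∎

In terms of $\lambda_0=\Lambda/(1+\Lambda)$, we have proven that
$$
1-\lambda_0=4\sqrt{\pi c}\,e^{-2c}\Big(1-\frac7{16c}+O(c^{-2})\Big).
$$
The leading term is that of Fuchs [5]. The expansion quoted in [11, §3.3] has $3/(32c)$ in place of $7/(16c)$, which accounts for the difference noted after Theorem 1.

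## 4. Stability analysis of Inverse Problem 2

### 4.1. Stability by a radial vector field

The CTF is small only on thin shells, each followed by a gap at least as wide. A sawtooth function of the radius can therefore rise with unit slope across every shell and still remain small.

*Proof of Theorem 2.* With $t_+:=\max\{t,0\}$, set
$$
a_j:=\sqrt{2\mathfrak f\,(j\pi-\alpha-\varepsilon)_+},\qquad b_j:=\sqrt{2\mathfrak f\,(j\pi-\alpha+\varepsilon)_+},\qquad j=0,1,2,\dots
$$
If $|s_\alpha(\xi)|<\sin\varepsilon$, then $|\xi|\in[a_j,b_j]$ for some $j$. We claim that
$$
b_j-a_j\le\tfrac12\qquad\text{and}\qquad b_j-a_j\le a_{j+1}-b_j .\tag{4.1}
$$
We may assume $b_j>0$. Note that $b_j^2-a_j^2\le4\mathfrak f\varepsilon$. If $\varepsilon\le1/(16\mathfrak f)$, this gives the first inequality at once. Otherwise, (2.2) implies $\varepsilon\le\alpha$ and $32\mathfrak f\varepsilon^2\le\pi-\alpha$. Then $j\ge1$, and
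$$
b_j-a_j\le\frac{4\mathfrak f\varepsilon}{b_j}\le\frac{4\mathfrak f\varepsilon}{\sqrt{2\mathfrak f(\pi-\alpha)}}\le\frac12 .
$$
The second inequality follows from $\varepsilon\le\pi/8$, since
$$
(2b_j-a_j)^2-b_j^2\le3(b_j^2-a_j^2)\le12\mathfrak f\varepsilon\le2\mathfrak f(\pi-2\varepsilon)=a_{j+1}^2-b_j^2 .
$$

Now define
$$
v(r):=\min\Big\{\tfrac12,\ \min_j|r-a_j|\Big\},\qquad V(\xi):=v(|\xi|)\frac\xi{|\xi|}.
$$
Since $a_0=0$, we have $v(0)=0$. So $V$ is Lipschitz, and $|V|\le\frac12$. We have $v'\ge-1$ almost everywhere, and $v'=1$ on each $(a_j,b_j)$ by (4.1). Hence
$$
\operatorname{div}V=v'(|\xi|)+(m-1)\frac{v(|\xi|)}{|\xi|}\ \ge\ 1-\frac{2s_\alpha(\xi)^2}{\sin^2\varepsilon}\qquad\text{almost everywhere.}
$$
Let $\varphi\in L^2_\Omega$ have norm one, and put $u:=\mathcal F\varphi$. The support constraint gives $\|\nabla u\|=\||x|\varphi\|\le\frac12$. In particular $|u|^2\in W^{1,1}(\mathbb R^m)$, and we may integrate by parts:
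$$
1-\frac{2\|s_\alpha u\|^2}{\sin^2\varepsilon}\le\int|u|^2\operatorname{div}V\,d\xi=-2\operatorname{Re}\int\bar u\,V\cdot\nabla u\,d\xi\le\|u\|\,\|\nabla u\|\le\frac12 .
$$
Thus $\|S_\alpha\varphi\|=2\|s_\alpha u\|\ge\sin\varepsilon$, which is (2.2).

For $\alpha\le\pi/2$, the number $\varepsilon$ is at least $\min\{\frac\pi8,\frac1{16\mathfrak f}\}$ and at least $\min\{\frac\alpha4,\frac18\sqrt{\pi/\mathfrak f}\}$. As $\sin\varepsilon\ge0.97\,\varepsilon$ on $[0,\pi/8]$, (2.3) follows. ∎

### 4.2. Optimality

**Proposition 7.** *In the setting of Theorem 2, $C_{\rm IP2}\le\gamma_m\,\varepsilon$, where $\gamma_m$ depends only on $m$.*

*Proof.* Since $s_\alpha$ is real and even, $S_\alpha$ acts separately on real and imaginary parts. Complex test functions are therefore admissible. Fix $\chi\in C_c^\infty(\Omega)$ with $\|\chi\|=1$, and choose $\xi_0$ with $|\xi_0|^2=2\mathfrak f(\pi-\alpha)$. Then
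$$
2|s_\alpha(\eta)|\le2\alpha+\frac{|\eta|^2}{\mathfrak f},\qquad 2|s_\alpha(\xi_0+\eta)|\le\frac{2|\xi_0||\eta|+|\eta|^2}{\mathfrak f}.
$$
Testing with $\chi$ and with $e^{i\xi_0\cdot x}\chi$ gives
$$
C_{\rm IP2}\le\frac{\|\Delta\chi\|}{\mathfrak f}+\min\Big\{2\alpha,\ \sqrt{\frac{8(\pi-\alpha)}{\mathfrak f}}\,\|\nabla\chi\|\Big\}.
$$
Together with $C_{\rm IP2}\le2$, this proves the claim. ∎

As $\mathfrak f\to\infty$, the constant $C_{\rm IP2}$ thus has exact order $\mathfrak f^{-1}$ for $\alpha=0$, and exact order $\mathfrak f^{-1/2}$ for each fixed $\alpha\in(0,\pi)$. Optimality of the first rate was proven in [11, §4.5], and that of the second was conjectured there.

## 5. Discussion and conclusions

The two proofs use the support constraint in different ways. For general objects, it provides analyticity. The exponential loss of stability is the cost of continuing a band-limited function into a gap, and it appears in (3.4) as the factor $1/\Phi(z)$. No eigenfunction needs to be identified, because the kernels $\kappa_z$ are nearly parallel in the range $z=O(c^{-1/2})$ that determines the result.

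For homogeneous objects, only the moment bound $\||x|\varphi\|\le\frac12\|\varphi\|$ was used. Theorem 2 therefore extends to all images satisfying this bound, whether or not they are compactly supported. Its constants also carry over to the estimate for two holograms in [11, §5], which is expressed through $C_{\rm IP2}$ at $\alpha=0$.

Our arguments assume coherent illumination and data on the entire detector plane. For finite detectors and for partially coherent beams, see [10] and [6], respectively.

## References

1. A. Bonami, P. Jaming and A. Karoui, *Non-asymptotic behaviour of the spectrum of the sinc kernel operator and related applications*, arXiv:1804.01257.
2. P. Deift, A. Its, I. Krasovsky and X. Zhou, *The Widom–Dyson constant for the gap probability in random matrix theory*, arXiv:math/0601535.
3. P. Deift, A. Its and X. Zhou, *A Riemann–Hilbert approach to asymptotic problems arising in the theory of random matrix models, and also in the theory of integrable statistical mechanics*, Ann. of Math. 146 (1997), 149–235.
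4. D. L. Donoho and B. F. Logan, *Signal recovery and the large sieve*, SIAM J. Appl. Math. 52 (1992), 577–591.
5. W. H. J. Fuchs, *On the eigenvalues of an integral equation arising in the theory of band-limited signals*, J. Math. Anal. Appl. 9 (1964), 317–330.
6. T. Hohage, M. Karimi and B. Müller, *Holographic X-ray phase contrast imaging with partial coherence: uniqueness and reconstructions from intensity correlations*, arXiv:2605.30146.
7. J. F. Kaiser and R. W. Schafer, *On the use of the $I_0$-sinh window for spectrum analysis*, IEEE Trans. Acoust. Speech Signal Process. 28 (1980), 105–107.
8. A. Kulikov, *Sharp estimates for eigenvalues of localization operators before the plunge region*, arXiv:2603.07407.
9. S. Maretzke, *A uniqueness result for propagation-based phase contrast imaging from a single measurement*, Inverse Problems 31 (2015), 065003.
10. S. Maretzke, *Locality estimates for Fresnel-wave-propagation and stability of X-ray phase contrast imaging with finite detectors*, arXiv:1805.06185.
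11. S. Maretzke and T. Hohage, *Stability estimates for linearized near-field phase retrieval in X-ray phase contrast imaging*, SIAM J. Appl. Math. 77 (2017), 384–408; arXiv:1607.06627.
12. C. S. Morawetz, *Time decay for the nonlinear Klein–Gordon equation*, Proc. Roy. Soc. London Ser. A 306 (1968), 291–296.
13. D. M. Paganin, *Coherent X-Ray Optics*, Oxford University Press, 2006.
14. D. Slepian, *Some asymptotic expansions for prolate spheroidal wave functions*, J. Math. and Phys. 44 (1965), 99–140.
15. D. Slepian and H. O. Pollak, *Prolate spheroidal wave functions, Fourier analysis and uncertainty I*, Bell System Tech. J. 40 (1961), 43–63.
16. R. S. Strichartz, *Uncertainty principles in harmonic analysis*, J. Funct. Anal. 84 (1989), 97–114.
17. G. Szegő, *On some Hermitian forms associated with two given curves of the complex plane*, Trans. Amer. Math. Soc. 40 (1936), 450–461.
18. G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.
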